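# A Constant Number of Pilots per Path: Estimating Off-Grid MIMO Channels Without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An analog transceiver observes one beam pair per pilot, so the number of pilots decides how long channel estimation takes. Known guarantees for a channel with $k$ paths grow with the array sizes $n_t$ and $n_r$, and most require angles that lie on a grid or are well separated. We determine the order of the minimum number of pilots for stable estimation with arbitrary real angles and arbitrary gains, when $n_t,n_r\ge k^{1+\epsilon}$ and $k\ge\log^3(n_tn_r)$. It is $k\log(n_tn_r)$ if all beams are fixed in advance, $k\log(n_tn_r)/\log n_r$ if only the receiver adapts, and $k$ if both ends adapt. For arrays of polynomially related sizes, $O(k)$ pilots therefore suffice with no feedback, and they attain the minimax mean squared error up to a constant factor. The key step shows that a tapered channel concentrates on $8k$ narrow angular sectors, however closely its paths cluster.

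## I. Introduction

Large antenna arrays compensate for path loss by forming narrow beams, but the beams can be aimed only after the channel has been estimated. With one RF chain at the transmitter (TX) and one at the receiver (RX), each pilot yields a single complex number. A channel with $k$ paths has only $O(k)$ parameters, although its matrix has $N=n_tn_r$ entries. Must the training time nevertheless grow with the arrays?

Shabara, Koksal and Ekici [1] studied this question for designs that pair every precoder of one fixed list with every combiner of another. They proved that the restricted isometry property (RIP) then requires $\Omega(k^2\log(n_t/k)\log(n_r/k))$ pilots. The hardware permits more than these designs: beams can be paired freely, and the RX can react to its observations without telling the TX. The physical channel is also harder than a sparse matrix, because its angles do not lie on the Fourier grid.

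Earlier work treats these issues separately. Hierarchical beam search [2] is adaptive, but uses a grid, feedback and logarithmically many stages. For sparse vectors and unconstrained measurements, adaptivity reduces the count from $k\log(n/k)$ to $O(k\log\log(n/k))$ [3], [4], and lower bounds on the error appear in [5], [6]. Off the grid, the guarantees of [7] need separated frequencies. The algorithms of [8]–[10] allow clustered frequencies, but concern point samples of a one-dimensional signal and use a number of samples superlinear in $k$. As far as we know, the best count available for arbitrary angles, even with unconstrained measurements, is the $O(k\log N)$ that follows from algebraic covering bounds such as [11].

We find the optimal order for arbitrary angles under each level of adaptivity. The target is a mean squared error per channel entry of at most the noise variance.

| Beams that may depend on past observations | Pilots necessary and sufficient |
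|---|---|
| None | $\Theta(k\log N)$ |
| RX only (no feedback) | $\Theta(k\log N/\log n_r)$ |
| RX and TX (feedback) | $\Theta(k)$ |

The middle row is the main result. It equals $\Theta(k)$ whenever $n_t\le n_r^{O(1)}$, and feedback then saves at most a constant factor. Since the TX never listens, the same pilots serve any number of receivers.

The scheme does not try to resolve the paths. It finds a small receive subspace that contains almost all of the error of a coarse estimate, and then measures again inside that subspace with a large beamforming gain. The existence of a suitable subspace (Lemma 4) is proved with the null spectrum of MUSIC [12] and the large sieve. Tapering of clustered signals was used in [8], [9], and a related link between low rank and few heavy frequency bands appears in [13]. To find the subspace, we combine the shrinking and peeling steps of [3] with superposition and successive cancellation [14].

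*Notations:* Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix, and $X^H$ is the conjugate transpose. The letter $C$ denotes absolute constants that may change between uses. The constants $C_\epsilon$, and those hidden in $O$, $\Omega$ and $\Theta$, may depend on $\epsilon$.

## II. System Model

Both ends have uniform linear arrays with phase shifters and variable-gain amplifiers, as in [1]. For a spatial frequency $\omega\in\mathbb R/\mathbb Z$, let
$$a_n(\omega)=n^{-1/2}\big(e^{2\pi\mathrm i t\omega}\big)_{t=0}^{n-1}.$$
The channel is constant during training and belongs to
$$\mathcal Q_k=\Big\{\sum_{p=1}^k\alpha_p\,a_{n_r}(\phi_p)\,a_{n_t}(\theta_p)^H:\ \alpha_p\in\mathbb C,\ \ \phi_p,\theta_p\in\mathbb R/\mathbb Z\Big\}.$$
The gains are unrestricted, and the angles may coincide or be arbitrarily close. We fix $\epsilon>0$ and assume throughout that
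$$n_t,\,n_r\ \ge\ \max\{k^{1+\epsilon},\,n_0(\epsilon)\},\tag{1}$$
where $n_0(\epsilon)$ is a sufficiently large constant. This is the sparsity regime of [1].

Pilot $i$ uses a precoder $f_i$ and a combiner $w_i$, each of norm at most one, and returns
$$y_i=w_i^HQf_i+z_i.$$
The $z_i$ are independent $\mathcal{CN}(0,\sigma^2)$ variables, and $\sigma$ is known. Allowing $\|w_i\|<1$ changes nothing physically, since the RX can use the normalized combiner, scale its output and add noise.

The two ends share randomness that is independent of $Q$. A scheme is **fixed** if no beam depends on the observations. It is **feedback-free** if only the combiners depend on past observations. In a scheme **with feedback**, both beams may do so.

## III. Problem Formulation

### A. Background

We use two classical theorems. For $c\in\mathbb C^L$, write $\hat c(\omega)=\sum_{s=0}^{L-1}c_se^{2\pi\mathrm i s\omega}$.

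**Theorem 1** (Large sieve [15]). *If points $\omega_j\in\mathbb R/\mathbb Z$ have pairwise distances at least $\delta$, then $\sum_j|\hat c(\omega_j)|^2\le(L+\delta^{-1})\|c\|^2$.*

**Theorem 2** (Theorem 6.2.1 of [16]). *Let $s\ge v\ge2$. Any $s$ real polynomials of degree at most $d$ in $v$ variables realize at most $(50ds/v)^v$ sign patterns in $\{-,0,+\}^s$.*

We also need to know that a random beam pair rarely falls into a deep fade.

**Lemma 3.** *Let $X\in\mathbb C^{d\times n_t}$ be nonzero, and let $u,f$ be independent uniformly random unit vectors. Then $\mathbb E|u^HXf|^2=\|X\|^2/(dn_t)$, and for $t>0$,*
$$\Pr\big\{|u^HXf|^2\le t\|X\|^2/(dn_t)\big\}\le5\sqrt t.$$

*Proof.* The mean follows from isotropy. For a unit vector $v$, the variable $|u^Hv|^2$ has the $\mathrm{Beta}(1,d-1)$ law (it equals one if $d=1$). Hence $\Pr\{|u^Hv|^2\le s/d\}\le s$.

Take $s=\sqrt t$, and call a row $X_i$ weak if $|X_if|^2\le2s\|X_i\|^2/n_t$. The expected share of $\|X\|^2$ in weak rows is at most $2s$. If $\|Xf\|^2\le s\|X\|^2/n_t$, that share is at least one half, so this event has probability at most $4s$. Outside it, apply the first bound with $v=Xf/\|Xf\|$. ∎

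### B. The Problem

The error of a scheme with output $\hat Q$ is
$$\mathrm{MSE}=\sup_{Q\in\mathcal Q_k}\mathbb E\|\hat Q-Q\|^2.$$

**Definition.** A scheme is *stable* if $\mathrm{MSE}\le N\sigma^2$. We write $m_{\rm fix}$, $m_{\rm free}$ and $m_{\rm fb}$ for the least number of pilots of a stable scheme in each of the three classes.

Stability says that the normalized error $\mathbb E\|\hat Q-Q\|^2/\|Q\|^2$ is at most the inverse of $\|Q\|^2/(N\sigma^2)$, the signal-to-noise ratio before beamforming. It is the guarantee that the RIP supplies on the grid. If a sensing matrix with $m$ unit rows, scaled by $\sqrt{N/m}$, has the RIP of order $2k$ with constant $\delta$, then sparse least squares has mean squared error at most $4N\sigma^2/(1-\delta)$.

Repeating each pilot $r$ times and averaging divides $\sigma^2$ by $r$. The constant in the definition therefore does not affect the orders. Since $\mathcal Q_k$ is invariant under scaling, all lemmas and proofs below take $\sigma=1$.

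## IV. Measurement Bounds

### A. Main Results: Estimation Without Feedback

Put $n=n_r$ and $g=(n/k)^{1/3}$. By (1), $g$ exceeds any absolute constant that we need, and $\log g=\Omega(\log n)$. Let $L$ be the power of two with
$$kg/2<L\le kg=n/g^2.$$

**Sectors and taper.** The vectors $u_j=a_n(j/n)$, $0\le j<n$, form an orthonormal basis. For $0\le a<L$, *sector* $a$ is the span of those $u_j$ with $j/n\in[a/L,(a+1)/L)$. Its projector is $\Pi_a$, and its dimension lies between $n/(2L)$ and $2n/L$.

The *taper* is the diagonal matrix $W$ with entries
$$\psi(t)=\min\Big\{1,\ \frac gn\big(\min\{t,n-1-t\}-L\big)_+\Big\},\qquad 0\le t<n.$$
It equals one except on at most $6n/g$ antennas, which we call the *edge antennas*.

Clustered paths can cancel one another, so their leakage cannot be bounded path by path. The next lemma bounds it relative to the energy of their sum.

**Lemma 4** (Sector concentration). *For $k'\le L$ and every $R\in\mathcal Q_{k'}$, there is a set $J$ of at most $8k'$ sectors such that*
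$$\sum_{a\notin J}\|\Pi_aWR\|^2\le2g^{-2}\|R\|^2.$$

*Proof.* Row $t$ of $R$ is $R(t)=\sum_pe^{2\pi\mathrm i t\phi_p}b_p$ for some row vectors $b_p$. This formula defines $R(t)$ for all integers $t$. Choose an orthonormal basis $c^1,\dots,c^L$ of $\mathbb C^L$ such that $\hat c^i(\phi_p)=0$ for all $p$ and all $i>k'$. For these $i$,
$$\sum_{s=0}^{L-1}c^i_s\,R(t+s)=0\qquad\text{for every }t.\tag{2}$$

Let $S$ be the cyclic shift, $(Sv)(t)=v(t+1\bmod n)$. For $0\le s<L$, let $\Delta_s$ be the matrix with rows
$$(S^sWR)(t)-\psi(t)R(t+s),\qquad 0\le t<n.$$
If $t+s\ge n$, both terms vanish because the taper is zero near both ends. Otherwise the row equals $(\psi(t+s)-\psi(t))R(t+s)$. Hence $\|\Delta_s\|\le(Lg/n)\|R\|\le\|R\|/g$.

By (2), $\sum_sc^i_sS^sWR=\sum_sc^i_s\Delta_s$ for $i>k'$. Bessel's inequality, applied entrywise, gives
$$\sum_{i>k'}\Big\|\sum_sc^i_sS^sWR\Big\|^2\le\sum_s\|\Delta_s\|^2\le Lg^{-2}\|R\|^2.$$
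Put $\rho(\omega)=\sum_{i\le k'}|\hat c^i(\omega)|^2$. We have $\sum_{i=1}^L|\hat c^i(\omega)|^2=L$ and $Su_j=e^{2\pi\mathrm i j/n}u_j$. The last inequality therefore reads
$$\sum_j\big(L-\rho(j/n)\big)\,\|u_j^HWR\|^2\le Lg^{-2}\|R\|^2.\tag{3}$$

Let $J$ consist of those $a$ for which $\rho>L/2$ somewhere on $[a/L,(a+1)/L)$. All terms of (3) are nonnegative, and $L-\rho\ge L/2$ outside these arcs. This proves the leakage bound.

To count $J$, pick one point with $\rho>L/2$ in each of its arcs. Since $L$ is even, the points from arcs of the same parity are $1/L$-separated. By Theorem 1, the sum of $\rho$ over them is at most $2Lk'$. Each parity thus contributes at most $4k'$ arcs. ∎

**Fixed beams inside a subspace.** The next lemma trades pilots against a noise amplification $\gamma$. One list of precoders works for a whole family of receive subspaces, so the TX need not learn which subspace the RX selects.

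**Lemma 5.** *Let $400^2\le\gamma\le N$, and let $\mathcal F$ be a family of at most $N^{\beta k}$ nonzero subspaces of $\mathbb C^{n_r}$. There is a list of*
$$m_0=\lceil C(1+\beta)\,k\log N/\log\gamma\rceil$$
*precoders with the following property. For each $V\in\mathcal F$, with projector $P$, there are combiners and an estimator $\tilde Q\in\mathcal Q_k$ such that, for every $Q\in\mathcal Q_k$,*
$$\|P(\tilde Q-Q)\|^2\le8\gamma\,n_t\dim(V)\,Z.$$
*Here $Z$ depends only on the noise of these pilots, $\mathbb EZ\le10$ and $\mathbb EZ^2\le C$.*

The proof is in Appendix A.

**Finding the sectors.** The search of [3] locates one dominant coordinate among $D$ with $O(\log\log D)$ measurements. We need many such searches to share their pilots, under a power constraint and with receiver noise. We know of no published statement that covers this, so Appendix B proves the following tool in full.

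**Lemma 6.** *There is an absolute constant $A\ge1$ with the following property. Let $x\in\mathbb C^L$, and suppose that a pilot with coefficients $c$, $\|c\|\le1$, returns $\sum_ic_ix_i$ plus independent $\mathcal{CN}(0,1)$ noise. Let $I_1,\dots,I_K$ be disjoint index sets, called buckets, whose common size $D\ge2$ is a power of two.*

*An adaptive procedure with at most $C\min\{K+\log D,\ K\log\log(4D)\}$ pilots outputs at most one index per bucket. Any given $i\in I_j$ with*
$$|x_i|\ge A\big(\sqrt D+\|x_{I_j\setminus\{i\}}\|\big)\tag{4}$$
*is output with probability at least $1/2$.*

Appendix C applies this search to sectors, using only beam pairs and no feedback, and obtains the following.

**Lemma 7.** *Let $R\in\mathbb C^{n_r\times n_t}$, and put $E_a=\|\Pi_aWR\|^2$. Suppose that the $E_a$ outside some set of at most $16k$ sectors sum to at most $N/4$. A feedback-free procedure, run on the channel $R$, lists at most $Ck$ sectors such that $\sum_{a\text{ unlisted}}E_a\le N$. It can be run in either of two ways:*

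*(a) if $k\ge\log^3n$, with $Ck$ pilots and failure probability at most $1/n$;*

*(b) for every $k$, with $Ck\log\log n$ pilots and failure probability at most $0.01$.*

*The bounds on the list size and on the number of pilots hold for every $R$.*

These pieces give the main result.

**Theorem 8** (Main Theorem). *Let $\lambda=\log N/\log n_r$.*

*(a) Suppose that $k\ge\log^3n_r$. For every $m\ge C_\epsilon\lambda k$, there is a feedback-free scheme with $m$ pilots and*
$$\boxed{\ \mathrm{MSE}\le C_\epsilon\,\frac{\lambda k}{m}\,N\sigma^2\ }$$
*In particular, $m_{\rm free}=O(\lambda k)$.*

*(b) For every $k\ge1$, a feedback-free scheme with $O(k(\lambda+\log\log n_r))$ pilots achieves $\|\hat Q-Q\|^2\le N\sigma^2$ with probability at least $0.9$, for each $Q\in\mathcal Q_k$.*

*Proof.* Let $\mathcal F$ consist of $\mathbb C^n$ and of all subspaces spanned by the edge antennas together with at most $Ck$ sectors, where $C$ comes from Lemma 7. Then $|\mathcal F|\le N^{\beta k}$ for an absolute constant $\beta$. Lemma 5 with $\gamma=g$ provides $m_0=O(\lambda k)$ precoders. The scheme has three stages.

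1. *Coarse estimate.* Apply Lemma 5 with $V=\mathbb C^n$ to obtain $Q_1\in\mathcal Q_k$. The residual $R=Q-Q_1$ lies in $\mathcal Q_{2k}$ and satisfies $\|R\|^2\le8gNZ$.
2. *Sector search.* Run Lemma 7 on $R$. The RX does this by subtracting $w^HQ_1f$ from each observation. Let $V$ be spanned by the edge antennas and the listed sectors, and let $P$ be its projector.
3. *Refinement.* Apply Lemma 5 with this $V$ to obtain $Q_2$. Output $\hat Q=PQ_2+(I-P)Q_1$.

No precoder depends on an observation. By orthogonality,
$$\|\hat Q-Q\|^2=\|P(Q_2-Q)\|^2+\|(I-P)R\|^2.\tag{5}$$

We always have $\dim V\le6n/g+Ck\cdot2n/L\le Cn/g$. The first term of (5) therefore has mean at most $80g\,n_t\cdot Cn/g\le CN$.

For the second term, write $R=(I-W)R+\sum_a\Pi_aWR$. The columns of $(I-W)R$ and of the listed terms lie in $V$. Hence
$$\|(I-P)R\|^2\le\sum_{a\text{ unlisted}}E_a\le\|R\|^2.$$
By Lemma 4, the energy outside some $16k$ sectors is at most $2g^{-2}\|R\|^2\le16NZ/g$. The hypothesis of Lemma 7 thus holds whenever $Z\le g/64$.

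For (a), condition on the first stage and use Lemma 7(a):
$$\begin{aligned}
\mathbb E\|(I-P)R\|^2&\le N+\frac{\mathbb E\|R\|^2}{n}+\mathbb E\big[\|R\|^2\,\mathbf 1\{Z>g/64\}\big]\\
&\le N+\frac{80gN}{n}+512N\,\mathbb EZ^2\le CN.
\end{aligned}$$
So $m_1=O(\lambda k)$ pilots give $\mathrm{MSE}\le CN$. Repeating each pilot $\lfloor m/m_1\rfloor$ times proves (a).

For (b), use Lemma 7(b). We have $\Pr\{Z>g/64\}\le640/g\le0.01$. By Markov's inequality, the first term of (5) is at most $CN$ with probability $0.95$. The total error is thus at most $CN$ with probability $0.9$, and a constant number of repetitions removes $C$. ∎

### B. Tightness of the Measurement Bound

The converse bounds hold already for angles on the grid. Part (i) below follows the argument of [5], and part (iii) is a version of the bound in [6]. Part (ii) quantifies the cost of having no feedback.

**Theorem 9.** *Suppose that a scheme with $m$ pilots has $\mathrm{MSE}\le M\sigma^2$.*

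*(i) Even with feedback, $M\ge kN/(64m)$.*

*(ii) If the scheme is feedback-free, then $m\log(1+8M/n_t)\ge\frac k2\log\frac{n_t}{8k}$.*

*(iii) If it is fixed, then $m\log(1+8M/N)\ge\frac k2\log\frac{\max\{n_t,n_r\}}{8k}$.*

*Proof.* (i) Let $q\in\mathbb C^N$ hold the coordinates of $Q$ in the two Fourier bases. Every $k$-sparse $q$ represents a member of $\mathcal Q_k$. Pilot $i$ returns $\sum_pc_{i,p}q_p+z_i$ with $\|c_i\|\le1$.

Take $k$ disjoint blocks of $D=\lfloor N/k\rfloor$ coordinates. Independently, each block is zero with probability $1/2$, and otherwise has the value $\mu$ at one uniformly random position. Set $\mu^2=kD/(4m)$.

Consider the joint law of the other blocks, the shared randomness and the observations. Denote it by $\mathbb P_{j,0}$ when block $j$ is zero, and by $\mathbb P_{j,p}$ when that block has its entry at $p$. The chain rule gives
$$\mathrm{KL}(\mathbb P_{j,0}\,\|\,\mathbb P_{j,p})=\mu^2\sum_i\mathbb E_{j,0}|c_{i,p}|^2\le2\mu^2\sum_i\mathbb E|c_{i,p}|^2.$$
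The average over the $kD$ pairs $(j,p)$ is at most $1/2$. By the inequalities of Pinsker and Jensen, the total variation distances $\tau_{j,p}$ also average to at most $1/2$.

Since $\|v\|^2+\|v-\mu e_p\|^2\ge\mu^2/2$ for every $v$, the Bayes error in block $j$ is at least $\frac{\mu^2}{4D}\sum_p(1-\tau_{j,p})$. Summing over $j$ gives $M\ge k\mu^2/8\ge kN/(64m)$.

(ii) Take $k$ disjoint blocks of $D=\lfloor n_t/k\rfloor$ transmit grid frequencies. Choose $\theta_j$ uniformly in block $j$, a uniform sign $s_j$, and a uniform receive grid frequency $\phi$, all independently. Set
$$Q=\mu\,a_{n_r}(\phi)\sum_{j=1}^ks_j\,a_{n_t}(\theta_j)^H,\qquad\mu^2=4M/k.$$
Guess $\theta_j$ from the largest Fourier coordinate of $\hat Q$ among the columns of block $j$. A wrong guess costs a squared error of at least $\mu^2/2$ in those columns. Thus at most $k/2$ guesses are wrong on average. By Fano's inequality and independence, the mutual information between $Q$ and the observations, given the shared randomness, is at least
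$$\frac k2\log D-k\log2\ \ge\ \frac k2\log\frac{n_t}{8k}.$$

The Gaussian maximum-entropy bound shows that this information is at most $\sum_i\log(1+\mathbb E|w_i^HQf_i|^2)$. Without feedback, $f_i$ is independent of $Q$, so
$$\mathbb E|w_i^HQf_i|^2\le\mathbb E\|Qf_i\|^2\le\mu^2/D\le8M/n_t.$$

(iii) Now $w_i$ is also independent of $Q$. Averaging over $\phi$ gains a factor $1/n_r$ in the last bound. The same argument applies with the two ends exchanged. ∎

**Theorem 10.** *If $k\ge\log^3N$, then*
$$m_{\rm fix}=\Theta(k\log N),\qquad m_{\rm free}=\Theta\Big(k\,\frac{\log N}{\log n_r}\Big),\qquad m_{\rm fb}=\Theta(k).$$
*With feedback, the minimax MSE is $\Theta(kN\sigma^2/m)$ for all $m\ge C_\epsilon k$. If $n_t\le n_r^b$, the same holds without feedback, with constants that also depend on $b$.*

*Proof.* For the lower bounds, put $M=N$ in Theorem 9 and use (1). In the feedback-free case, parts (i) and (ii) together give $m=\Omega(k+k\log n_t/\log n_r)$.

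The upper bound on $m_{\rm fix}$ follows from Lemma 5 with $\gamma=400^2$ and $V=\mathbb C^{n_r}$, after a constant number of repetitions. The bound on $m_{\rm free}$ is Theorem 8(a).

With feedback, either end can play the adaptive role, because $\overline{y_i}=f_i^HQ^Hw_i+\overline{z_i}$. Giving that role to the larger array makes $\lambda\le2$. The statements about the MSE follow from Theorems 8(a) and 9(i). ∎

*Remark.* These results concern the number of pilots. The constants are large, the gain control is ideal, and we do not give a polynomial-time algorithm for the least-squares step in Lemma 5. We also do not claim that Theorem 8(b) is tight for small $k$.

## V. Conclusion

We have determined the order of the training time of a $k$-path MIMO channel with analog transceivers, with no grid and no separation assumption. When the array sizes are polynomially related and $k\ge\log^3N$, a constant number of pilots per path is necessary and sufficient. Pairing the beams freely removes the quadratic cost found in [1], and adapting the combiners removes the remaining logarithm. Feedback improves the order only when the transmit array is superpolynomially larger than the receive array.

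## Appendix A: Proof of Lemma 5

We combine an algebraic covering argument, in the spirit of [11], with a small-ball estimate, in the spirit of [17].

Fix $V\in\mathcal F$ of dimension $d$, and let $\mathcal X=\{PR:\ R\in\mathcal Q_{2k},\ \|PR\|=1\}$. The $2N$ real coordinates of $PR$ are polynomials of degree at most $N$ in $12k$ real variables. These variables are the real and imaginary parts of $\alpha_p$, $e^{2\pi\mathrm i\phi_p}$ and $e^{-2\pi\mathrm i\theta_p}$.

Compare each coordinate with every multiple of $1/(4N^2)$ in $[-1,1]$. This gives at most $18N^3$ polynomials, and by Theorem 2 at most $N^{Ck}$ sign patterns. Keep one point of $\mathcal X$ for each pattern that occurs in $\mathcal X$. The result is a net of radius
$$\frac{\sqrt{2N}}{4N^2}\le\frac12(2\gamma dn_t)^{-1/2},$$
where we used $\gamma dn_t\le N^2$.

Draw independent uniform unit vectors $f_1,\dots,f_{m_0}$. For each $V$, also draw independent uniform unit vectors $w_i\in V$. Put $\mathcal A(X)=(w_i^HXf_i)_{i\le m_0}$, so that $\mathcal A(X)=\mathcal A(PX)$.

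Fix a net point $X$. By Lemma 3, the probability that at least half of the values $|w_i^HXf_i|^2$ are at most $1/(\gamma dn_t)$ is at most
$$2^{m_0}(5/\sqrt\gamma)^{m_0/2}=(400/\gamma)^{m_0/4}\le\gamma^{-m_0/8}.$$
There are at most $N^{(C+\beta)k}$ pairs of a subspace and a net point. With $m_0$ as stated, some choice of beams avoids all these events. Fix such a choice.

Every net point now has $\|\mathcal A(X)\|^2\ge m_0/(2\gamma dn_t)$. The map $\mathcal A$ has operator norm at most $\sqrt{m_0}$, so approximation by the net and homogeneity give
$$\|\mathcal A(R)\|^2\ge\frac{m_0}{8\gamma dn_t}\|PR\|^2\qquad\text{for all }R\in\mathcal Q_{2k}.\tag{6}$$

Choose $\tilde Q\in\mathcal Q_k$ so that $\|y-\mathcal A(\tilde Q)\|$ is within $1$ of its infimum. Taking the first such element of a countable dense subset makes this choice measurable. Then $\|\mathcal A(\tilde Q-Q)\|\le2\|z\|+1$. Inequality (6) proves the claim with $Z=(2\|z\|+1)^2/m_0$, which has the stated moments. ∎

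## Appendix B: Proof of Lemma 6

Each search passes through levels of increasing gain. Searches at different levels share their pilots. A low-gain signal is read only after the high-gain searches that overlap it have ended and their signals have been subtracted.

**Parameters.** Let $B\ge16$ be a power of two, fixed at the end. Until then, no constant $C$ depends on $B$. Set
$$B_\ell=B^{2^{\ell-1}},\qquad G_0=1,\qquad G_\ell=B_\ell^2\,G_{\ell-1}.$$
For $\ell\ge2$, we have $16^\ell\le B_\ell\le G_{\ell-1}$ and $G_\ell\le G_{\ell-1}^3$. Let $h$ be the least integer with $G_h^{16}\ge D$. Then $2^{h-1}\le\log_2D$.

In each bucket, assign addresses of $\log_2D$ bits by a uniformly random bijection. Pad each address with zeros at the end and cut it into $h$ groups, where group $\ell$ has 32 digits in base $B_\ell$. A *level-$\ell$ cell* consists of the indices of a bucket that share their first $\ell-1$ groups. It has $D/G_{\ell-1}^{16}$ elements.

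Put $\chi_{\ell,0}(i)=1$. For $1\le s\le32$, put $\chi_{\ell,s}(i)=e^{2\pi\mathrm i b/B_\ell}$, where $b$ is digit $s$ of group $\ell$ in the address of $i$.

**Normalization.** First measure each bucket $I$ alone, with $c$ uniform on the unit sphere of $\mathbb C^I$. Call the result $y_0$. With independent uniform phases $\zeta_i$, define
$$\nu=\max\{2G_1,|y_0|\},\qquad\xi_i=\frac{\zeta_ix_i}{\nu\sqrt D}\quad(i\in I).$$
If $x_I\ne0$, the variable $\sqrt D\sum_ic_ix_i/\|x_I\|$ has planar density at most $1/\pi$. Conditioning on the noise gives $\Pr\{\|\xi\|\ge u\}\le u^{-2}$. Hence $\mathbb E\|\xi\|\le2$ for every bucket.

**Layers and frames.** A bucket at level $\ell$ has a current cell $\mathcal C$, which at level 1 is the whole bucket. Its *layer* consists of the 33 coefficient vectors with entries $G_\ell\chi_{\ell,s}(i)\zeta_i/(\nu\sqrt D)$ on $\mathcal C$ and zero elsewhere. Their noiseless *responses* are
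$$G_\ell\sum_{i\in\mathcal C}\chi_{\ell,s}(i)\,\xi_i,\qquad0\le s\le32.$$
Each vector has norm $G_\ell/(\nu G_{\ell-1}^8)$. This is at most $1/2$ for $\ell=1$, and at most $G_{\ell-1}^{-5}\le2^{-\ell}$ for $\ell\ge2$.

Bucket $j$, if still active, sends its level-$\ell$ layer in *frame* $j-2^{h-\ell}$. A frame has 33 pilots and uses the sums of the layers assigned to it. It contains at most one layer per level, so the power constraint holds. There are at most $K+2^{h-1}$ frames.

**Reading a layer.** Subtract from its frame the estimated responses, defined below, of all higher layers. Divide by $G_\ell$ to obtain $v_0,\dots,v_{32}$. If $|v_0|<1/4+1/B_\ell$, *drop* the bucket. Otherwise decode digit $s$ from the $B_\ell$-th root of unity nearest in phase to $v_s/v_0$. The digits select the next cell. At level $h$, with the padding ignored, they select the output index.

**Closing a bucket.** A bucket is closed as soon as it is dropped or produces an output. Its responses at levels $\ell\ge2$ are then estimated with dedicated pilots.

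- If it was dropped, measure again each vector that it has sent at these levels, scaled to unit norm, and undo the scaling.
- If it output $i$, measure $x_i$ once. Compute the responses as if this measured value were the only nonzero entry of the bucket.

This procedure is causal. A level-$h$ layer is read immediately after its frame, so bucket $j$ is closed before frame $j$. A layer of level $\ell<h$ in frame $t$ is read just before frame $t+2^{h-\ell-1}$, when the next layer of its bucket is due. The higher layers of frame $t$ belong to buckets numbered at most $t+2^{h-\ell-1}$, and these are closed by then.

**Bounds uniform over cells.** The *top* of a cell $\mathcal C$ is its index with the largest $|x_i|$, with ties broken in a fixed order. Let $\mathcal C^-$ be the cell without its top. For each bucket, take maxima over all level-$\ell$ cells and all $s$:
$$\Lambda_\ell=\max\Big|\sum_{i\in\mathcal C}\chi_{\ell,s}(i)\xi_i\Big|,\qquad
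\Gamma_\ell=\max\Big\{\|\xi_{\mathcal C^-}\|,\ \Big|\sum_{i\in\mathcal C^-}\chi_{\ell,s}(i)\xi_i\Big|\Big\}.$$
These variables do not depend on which cells the procedure selects.

Condition on $\nu$, which is independent of the addresses and phases. Summing second moments over cells and over $s$ gives $\mathbb E[\Lambda_\ell^2\mid\nu]\le33\|\xi\|^2$. For $\Gamma_\ell$, we use $\mathbb E|\sum_ib_i\zeta_i|^4\le2\|b\|^4$ and
$$\|\xi_{\mathcal C^-}\|^4\le\|\xi_{\mathcal C^-}\|^2\|\xi_{\mathcal C}\|^2\le\sum_{i,i'\in\mathcal C,\ i\ne i'}|\xi_i|^2|\xi_{i'}|^2.$$
Two given indices share a cell with probability at most $G_{\ell-1}^{-16}$. Thus $\mathbb E[\Gamma_\ell^4\mid\nu]\le67\|\xi\|^4G_{\ell-1}^{-16}$. Taking roots and then averaging over $\nu$ yields
$$\mathbb E\Lambda_\ell\le12,\qquad\mathbb E\Gamma_\ell\le6G_{\ell-1}^{-4}.\tag{7}$$

**Accurate readings.** Let $\delta_\ell=1/(20B_\ell)$. Call a reading *accurate* if $|v_s-\chi_{\ell,s}(i)\xi_i|\le\delta_\ell$ for all $s$, where $i$ is the top of the current cell.

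Suppose that an accurate reading passes the threshold. Then $|\xi_i|\ge1/4+1/B_\ell-\delta_\ell$. Each ratio $v_s/v_0$ has phase error at most $2\arcsin(4\delta_\ell)<\pi/B_\ell$, so the digits of $i$ are decoded correctly. The index $i$ is then the top of the next cell. If the next reading is accurate, it also passes, because $1/B_\ell-\delta_\ell-\delta_{\ell+1}\ge1/B_{\ell+1}$.

We claim that, for every bucket and level,
$$\Pr\{\text{an inaccurate level-}\ell\text{ reading occurs}\}\le C/B_\ell+\Pr\{\Gamma_\ell>\delta_\ell/2\}.\tag{8}$$
For $\ell\ge2$, the last term is at most $C/B_\ell$ by (7).

Besides the non-top entries of its own cell, a reading is affected by noise, by the lower layers, and by the errors in the estimated higher layers. By (7), the first two are bounded, for all $s$, by a variable of mean at most $CG_{\ell-1}$. Call a level-$\ell'$ layer *well cancelled* if all its responses are estimated within $2^{-\ell'}$. Well-cancelled layers contribute at most $1\le G_{\ell-1}$ in total. By Markov's inequality, these three contributions together exceed $G_\ell\delta_\ell/2=G_{\ell-1}B_\ell/40$ with probability at most $C/B_\ell$. This already proves (8) for $\ell=h$.

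It remains to bound the probability that a layer of level $\ell'\ge2$ is not well cancelled.

- If its bucket is dropped, the error is at most $G_{\ell'-1}^{-5}$ times the largest modulus of 33 fresh noise variables.
- Suppose that its bucket outputs $i$ after an accurate level-$h$ reading. Then $|\xi_i|\ge1/4$. If $\Gamma_{\ell'}<1/4$, the index $i$ is the top of its level-$\ell'$ cell. The error is then at most $G_{\ell'}(\Gamma_{\ell'}+|z'|/\sqrt D)$, where $z'$ is the noise of the closing pilot.

The last expression has mean at most $C/G_{\ell'-1}$, by (7) and $D>G_{\ell'-1}^{16}$. If it is at most $2^{-\ell'}$, then $\Gamma_{\ell'}<1/4$ automatically. An inaccurate level-$h$ reading has probability at most $C/B_h$. The layer therefore fails to be well cancelled with probability at most
$$C2^{\ell'}/G_{\ell'-1}+C/B_h\le C2^{\ell'}/B_{\ell'}.$$
Since $B_{\ell'}=B_{\ell'-1}^2$, the sum over $\ell'>\ell$ is at most $C/B_\ell$. This proves (8).

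**Number of pilots.** A drop at level $\ell$ costs at most $33\ell$ pilots. For $\ell\ge3$, it requires an inaccurate reading at level $\ell-1$ or $\ell$, which has probability at most $C/B_{\ell-1}$. Closing a bucket thus costs at most $C$ pilots on average, and the expected total is at most $C(K+\log D)$. We stop with no output if the count would exceed ten times this bound. This happens with probability at most $1/10$.

Alternatively, give every layer its own frame. There is then no interference, the same analysis applies, and the count is at most $CKh\le CK\log\log(4D)$. We use the cheaper schedule.

**Success probability.** Take $A=G_1=B^2$, and let $i$ satisfy (4). Then $\mathbb E|y_0|^2\le(1+A^{-2})|x_i|^2/D$. With probability at least $7/8$, we have $\nu\le3|x_i|/\sqrt D$, and hence
$$|\xi_i|\ge1/3>1/4+1/B+\delta_1.$$
Moreover, $\|\xi_{I\setminus\{i\}}\|\le\|\xi\|/A$. Thus $\mathbb E\Gamma_1\le C/A$, and $\Pr\{\Gamma_1>\delta_1/2\}\le C/B$.

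By (8), all readings of this bucket are accurate except with probability $C/B$. When they are accurate and $|\xi_i|\ge1/3$, the bucket outputs $i$. The total failure probability is at most $1/8+C/B+1/10$, which is below $1/2$ for a large constant $B$. ∎

## Appendix C: Proof of Lemma 7

In case (a), let $T$ be the least power of two with $T\ge\log n$. In case (b), let $T=1$. Put $A_1=20000A^2$. The list starts empty.

**A probe.** Let $K$ be a power of two with $T\le K\le L/2$, and put $D=L/K$. The TX draws a uniform unit vector $f$ and holds it. The RX draws an independent uniform unit vector $v_a$ in each sector.

Define $x_a=v_a^HWRf$ for unlisted sectors, and $x_a=0$ for listed ones. For $\|c\|\le1$, the combiner
$$w=W\sum_{a\text{ unlisted}}\overline{c_a}\,v_a$$
has norm at most one and returns $\sum_ac_ax_a$ plus noise.

The RX chooses $K/T$ disjoint buckets of size $D$ uniformly at random, runs Lemma 6, and lists its outputs. Idle pilots pad the probe to the length allowed by that lemma. The TX therefore knows in advance when each probe ends.

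Call an unlisted sector *heavy* if $E_a\ge A_1N/K$, and *light* otherwise.

**Claim.** *Suppose that at most $K/8$ sectors are heavy and that the light sectors have total energy at most $N$. Then a probe lists any given heavy sector with probability at least $1/(4T)$.*

Such a sector $a$ lies in a chosen bucket with probability $1/T$. Given this, any other sector shares its bucket with probability at most $1/K$. By Lemma 3, every unlisted sector $a'$ satisfies
$$\frac{KE_{a'}}{2N}\le\frac{\mathbb E|x_{a'}|^2}{D}\le\frac{2KE_{a'}}{N}.$$
We exclude three events.

- Another heavy sector shares the bucket. This has probability at most $1/8$.
- The light sectors in the bucket have $\sum|x_{a'}|^2>16D$. The mean of this sum is at most $2D$, so this has probability at most $1/8$.
- $|x_a|^2<25A^2D$. By Lemma 3 with $t=1/400$, this has probability at most $1/4$.

Outside these events, (4) holds, and Lemma 6 outputs $a$ with probability at least $1/2$. The claim follows.

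**Rounds.** Let $K_0$ be the power of two in $[64A_1k,\,128A_1k)$. Since $g$ is large, $K_0\le L/2$. Set
$$\eta=\frac1{32A_1},\qquad K_j=8^{-j}K_0,\qquad s_j=\eta\,2^{-j}K_j.$$
Let $j^*$ be the last index with $K_j\ge T$. For $0\le j\le j^*$, round $j$ consists of
$$r_j=\lceil50(j+1)2^jT/\eta\rceil$$
probes with $K=K_j$. It *succeeds* if at most $s_j$ heavy sectors remain at its end. After the last round, we run $24T^2$ further probes with $K=K_{j^*}$.

Suppose that all rounds before $j$ succeeded. We check that the hypotheses of the claim hold throughout round $j$.

For $j=0$, the number of heavy sectors is at most $16k+K_0/(4A_1)\le K_0/8$. For $j\ge1$, it is at most $s_{j-1}\le K_j/8$.

The sectors with $E_a<A_1N/K_0$ have total energy at most $N/4+16kA_1N/K_0\le N/2$. For each $i<j$, at most $s_i$ unlisted sectors have energy in $[A_1N/K_i,\ A_1N/K_{i+1})$. Their total energy is at most $8A_1\eta2^{-i}N$, and these bounds sum to at most $N/2$. The light energy is therefore at most $N$.

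**Failure probability.** In round $j$, let $Y_i\in[0,1]$ be $T/K_j$ times the number of heavy sectors listed by probe $i$. Then $\sum_iY_i\le T/8$.

While more than $s_j$ heavy sectors remain, the claim shows that $Y_i$ has conditional mean at least $\eta2^{-j}/4$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-Y_i}$ is then at most $\exp(-\eta2^{-j}/8)$. Induction over the probes gives
$$\mathbb E\big[e^{-\sum_iY_i}\,\mathbf 1\{\text{round }j\text{ fails}\}\big]\le\exp(-r_j\eta2^{-j}/8).$$
Given that the earlier rounds succeeded, round $j$ thus fails with probability at most
$$\exp\big(T/8-r_j\eta2^{-j}/8\big)\le e^{-6(j+1)T}.$$

If all rounds succeed, at most $K_{j^*}/8<T$ heavy sectors remain. Each survives the final probes with probability at most $(1-1/(4T))^{24T^2}\le e^{-6T}$. If none survives, the unlisted energy is at most $N$.

The total failure probability is at most $(T+2)e^{-6T}$. This is at most $1/n$ in case (a), and below $0.01$ in case (b).

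**Cost.** The total number of buckets, which also bounds the list size, is at most
$$\sum_jr_jK_j/T+192T^2\le C(k+T^2)\le Ck.$$
In case (b), Lemma 6 therefore uses at most $Ck\log\log n$ pilots.

In case (a), we have $8^{j^*}\le K_0/T$. The number of probes is thus at most
$$C(j^*+1)2^{j^*}T+24T^2\le C(\sqrt{kT}+T^2).$$
Lemma 6 then uses at most $Ck+C(\sqrt{kT}+T^2)\log n$ pilots. This is at most $Ck$, because $k\ge\log^3n$. ∎
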